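# Fast learning rates in polynomial time under the margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audibert and Tsybakov showed that the optimal rate of the excess risk is $n^{-(1+\alpha)/(2+\alpha+\rho)}$ when the regression function lies in a class with entropy exponent $\rho$ and the margin assumption holds with exponent $\alpha$. Their classifier searches an exponentially large net, and they expected practical procedures such as boosting to reach the same rate. We determine the best exponent attainable in polynomial time on convex classes with an efficient weak learner, for all $\alpha>0$ and $0<\rho\le2$. It equals $(1+\alpha)/(2+\rho+\alpha\max(1,\rho))$ under their margin assumption, and $\min\{(1+\alpha)/(2+\alpha+\rho),\,1/\rho\}$ when ties between the two labels are excluded. One plug-in rule attains both rates up to logarithms. The lower bounds apply to all polynomial-time classifiers and assume the planted clique and planted dense subgraph conjectures. In particular, without ties the optimal rate is attainable in polynomial time exactly when $\alpha(\rho-1)\le2$. This threshold needs only the planted clique conjecture.

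## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with values in $\mathcal X\times\{-1,1\}$. Write $P_X$ for the law of $X$ and $g(x)=\mathbb E(Y\mid X=x)$ for the regression function. The excess risk of a classifier $\hat f_n$ over the Bayes rule $\operatorname{sign}g$ is
$$\mathcal E(\hat f_n)=\mathbb E\big[\,|g(X)|\,\mathbf 1\{\hat f_n(X)\ne\operatorname{sign}g(X)\}\big].$$
A plug-in rule is the sign of an estimator of $g$. Its rate of convergence depends on the complexity of the class containing $g$ and on the behavior of $g$ near zero.

**Assumption (CAR).** *The function $g$ belongs to a class $\Sigma$ whose sup-norm entropy satisfies $\mathcal H(\varepsilon,\Sigma)\le A_*\varepsilon^{-\rho}$ for all $\varepsilon>0$.*

**Assumption (MA).** *For all $s>0$, $\ P_X(0<|g|\le s)\le C_0s^\alpha$.*

Assumption (MA) allows the set of ties $\{g=0\}$ to have positive probability. A common variant, going back to Mammen and Tsybakov (1999), excludes this.

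**Assumption (MA+).** *For all $s>0$, $\ P_X(|g|\le s)\le C_0s^\alpha$.*

Audibert and Tsybakov (2005, Theorems 4.1 and 4.2) proved that the optimal rate under (CAR) and (MA) is $n^{-\gamma^*}$, where
$$\gamma^*=\frac{1+\alpha}{2+\alpha+\rho}.$$
The exponent is the same under (MA+). Their classifier minimizes the empirical misclassification error over a net of $\Sigma$, whose size is exponential in a power of $n$.

Practical procedures minimize a convex loss over a convex class instead. The standard analysis combines a regression bound with a comparison inequality [Blanchard, Lugosi and Vayatis (2003), Bartlett, Jordan and McAuliffe (2006)]. For $\rho\le2$ it gives the smaller exponent
$$\gamma_0=\frac{2}{2+\rho}\cdot\frac{1+\alpha}{2+\alpha}=\frac{1+\alpha}{2+\rho+\alpha(1+\rho/2)}.$$
Audibert and Tsybakov pointed out this gap and proposed $\gamma^*$ as the target for boosting and support vector machines. This raises the question of how much of their rate can be obtained by an efficient procedure of any kind.

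We answer the question for convex classes over which a linear functional can be maximized in polynomial time. In boosting, this maximization is the task of the weak learner. For all $\alpha>0$ and $0<\rho\le2$, the best exponent that can be guaranteed in polynomial time is
$$\gamma_1=\frac{1+\alpha}{2+\rho+\alpha\max(1,\rho)}\ \text{ under (MA)},\qquad \gamma_2=\min\Big\{\gamma^*,\frac1\rho\Big\}\ \text{ under (MA+)}.\tag{1.1}$$
The upper bounds on the risk are unconditional. The lower bounds assume two standard conjectures on random graphs, stated in Section 2.

Formula (1.1) has three consequences.

1. For every $\rho<2$, the exponent $\gamma_0$ can be improved in polynomial time. Without ties, the optimal rate is reached throughout the region $\alpha(\rho-1)\le2$.
2. Outside that region, no polynomial-time procedure reaches the optimal rate in general. For $\rho=2$ under (MA), the comparison inequality already gives the best possible exponent, since $\gamma_1=\gamma_0$.
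3. Ties do not affect the statistical exponent, but they lower the computational one whenever $\rho>1$.

The closest earlier lower bound known to us is that of Diakonikolas, Diakonikolas, Kane, Wang and Zarifis (2023). They show that statistical query algorithms and low-degree tests lose the fast rate for margin halfspaces with random label noise. Their model restricts the decision set and is not convex. Here the model is convex and well specified, and least squares estimates $g$ at the optimal $L_2$ rate, up to logarithms, in polynomial time. The use of planted clique for statistical lower bounds follows Berthet and Rigollet (2013), Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

## 2 Notation and definitions

We write $C$ for positive constants that may change from line to line, $\|\cdot\|$ for the Euclidean norm, and $\bar\rho=\max(1,\rho)$. The entropy $\mathcal H(\varepsilon,\Sigma)$ is the logarithm of the least number of sup-norm balls of radius $\varepsilon$ that cover $\Sigma$. Throughout, $\alpha>0$ and $0<\rho\le2$.

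**Definition 2.1.** A *tractable family* with entropy exponent $\rho$ is a collection $(\Sigma_\omega)_{\omega\in\Omega}$, indexed by finite strings, with the following properties.

(i) Each $\Sigma_\omega$ is a convex symmetric class of functions from a set of strings $\mathcal X_\omega$ to $[-1,1]$. It satisfies the entropy bound in (CAR), with $A_*$ independent of $\omega$.

(ii) There is a polynomial-time algorithm, the *weak learner*, which takes $\omega$, points $x_i$ and rational weights $u_i$, and returns a maximizer of $\sum_iu_if(x_i)$ over $f\in\Sigma_\omega$. The returned function can be evaluated in polynomial time.

The basic example is the *dictionary family*. Here $\omega$ is a finite rational matrix with entries in $[-1,1]$. Its rows are the points of $\mathcal X_\omega$, and $\Sigma_\omega$ is the convex hull of its columns and their negatives. The set $\Omega$ consists of the matrices for which the entropy bound holds with a given constant $A_*\ge2$.

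**Definition 2.2.** An exponent $\gamma$ is *attainable* on a tractable family under (MA) if, for every $C_0$, there is a randomized polynomial-time algorithm that computes $\hat f_n(x)$ from $\omega$, the sample and $x$, and satisfies
$$\sup\mathcal E(\hat f_n)=O(n^{-\gamma}).$$
The supremum is over all $\omega\in\Omega$ and all distributions with $g\in\Sigma_\omega$ that satisfy (MA). Attainability under (MA+) is defined in the same way.

The algorithm may depend on the family and may use $\omega$ in any way. It is not restricted to calling the weak learner.

Consider now the following *detection problem* on graphs with $M$ vertices. Under the null hypothesis, edges are present independently with probability $p$. Under the alternative, each vertex is first *marked* independently with probability $\nu=M^{\kappa-1}$, and pairs of marked vertices have edge probability $q$ instead of $p$. The problem is *hard* if no randomized polynomial-time test has both error probabilities tending to zero. All exponents below are rational.

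**Hypothesis (PC).** *The problem is hard for $p=1/2$, $q=1$ and $0<\kappa<1/2$.*

**Hypothesis (PDS).** *The problem is hard for $p=M^{-\lambda}$ and $q=p^\mu$, whenever $0<\lambda<1$ and $0<\kappa<\mu<1/2$.*

Hypothesis (PC) is the planted clique conjecture. Hypothesis (PDS) is a case of the dense-versus-random, or log-density, conjecture [Bhaskara et al. (2010), Chlamtáč, Dinitz and Makarychev (2017)]. Dhawan, Mao and Wein (2023) proved its analogue for low-degree polynomial tests. Our tests inspect only $o(M)$ vertices, so by Diaconis and Freedman (1980) they also work when the number of marked vertices is fixed.

Finally, we recall two known results. For a symmetric compact convex set $K\subset\mathbb R^w$, let $e_l(K)$ be the least radius of $2^{l-1}$ Euclidean balls covering $K$.

**Proposition 2.1** [Pisier (1989, Chapter 9); Li and Linde (1999, Section 2)]. *There are absolute constants $c_1,c_2>0$ such that, for every integer $N\ge1$, some orthogonal projection $\Pi$ of rank at most $N$ satisfies*
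$$\mathbb E\max_{f\in K}\langle f,(\mathrm{Id}-\Pi)\zeta\rangle\le c_1\sum_{l\ge c_2N}\frac{1+\log l}{\sqrt l}\,e_l(K),$$
*where $\zeta$ is a standard Gaussian vector.*

**Proposition 2.2** [Hazan and Kale (2012)]. *Let $K\subset\mathbb R^w$ be a compact convex set of diameter $R$. Let $F$ be a convex function with unbiased subgradient estimates of norm at most $G$. Then $F$ can be minimized over $K$ with expected error $\varepsilon$, using a number of subgradient estimates and linear maximizations over $K$ that is polynomial in $RG/\varepsilon$. The output is a convex combination of the maximizers.*

We need Proposition 2.2 only with inverse polynomial accuracy, and we omit the routine rounding of real numbers.

## 3 Fast rates in polynomial time

We first construct an estimator that rarely makes an error larger than a prescribed amount on a prescribed region.

Fix $n\ge4$, a level $s\in(0,1]$, a set $U\subset\mathcal X$ and a sample of size $m\le n$. Put
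$$\tau=\frac{s^2}{256\log n},\qquad D=\frac{4s^{-\rho}}{\tau},\qquad I_0=\{i\le m:X_i\in U\}.$$
For $k=0,1,\dots$, as long as $w_k=|I_k|>D$, define
$$h_k(u)=\max_{f\in\Sigma}\sum_{i\in I_k}u_if(X_i),\qquad F_k(A)=\mathbb E_\epsilon\,h_k\big((\mathrm{Id}-A)\epsilon\big),$$
where $\epsilon\in\mathbb R^{I_k}$ is a vector of independent uniform signs. Let $A_k$ minimize $F_k$, with expected error at most $s^2$, over the symmetric matrices such that
$$0\preceq A\preceq\mathrm{Id},\qquad\operatorname{tr}A\le\tau w_k/2 .$$
Then set $I_{k+1}=\{i\in I_k:(A_k^2)_{ii}>\tau\}$. Since $\operatorname{tr}A_k^2\le\operatorname{tr}A_k$, we have $w_{k+1}\le w_k/2$, so there are at most $\log_2n$ steps. The labels have not been used so far.

For $u\in\mathbb R^{I_0}$ define the convex loss
$$\Psi(u)=\sum_k\Big\{\frac1{s^2}\,h_k\big((\mathrm{Id}-A_k)u\big)+\frac1s\sum_{i\in I_k\setminus I_{k+1}}\Big(|(A_ku)_i|-\frac s8\Big)_+\Big\},\tag{3.1}$$
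where $u$ is restricted to $I_k$ in the $k$th term. Let $\hat g$ minimize $\Psi\big((Y_i-f(X_i))_{i\in I_0}\big)$ over $f\in\Sigma$, with expected error at most 1.

The weak learner supplies subgradients of $h_k$, and linear maximization over the set of matrices above is an eigenvalue problem. By Proposition 2.2, on a tractable family $\hat g$ is computable from $I_0$ and the data in time polynomial in the input size and $1/s$.

The second term of (3.1) controls a smoothed residual point by point, and the first controls what the smoothing leaves over. This division is related to debiasing [Javanmard and Montanari (2014)] and to polyhedral estimation [Juditsky and Nemirovski (2020)].

**Theorem 3.1.** *Let $\Sigma$ belong to a tractable family with entropy exponent $\rho\le2$, and let $g\in\Sigma$. Then, for every $P_X$,*
$$\mathbb E\,P_X\big(U\cap\{|\hat g-g|>3s\}\big)\le\varphi+P_X(U)^{1-1/\bar\rho}\,\varphi^{1/\bar\rho},\qquad\varphi=\frac{C\log^7n}{m\,s^{2+\rho}},$$
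*where $C$ depends only on $\rho$ and $A_*$.*

**Proof.** See Section 6.1. ∎

For $\rho>1$ the bound improves as $U$ shrinks. We therefore apply it repeatedly to the points whose label is still undecided. This kind of localization is familiar from active learning [Balcan, Broder and Zhang (2007), Minsker (2012)].

Split the sample into $J=\lceil\log_2n\rceil$ batches of size $m=\lfloor n/J\rfloor$. Put $s_j=2^{-j}$ and $U_0=\mathcal X$. For $j=0,\dots,J-1$, compute $\hat g_j$ from batch $j$ with region $U_j$ and level $s_j/12$, and set
$$U_{j+1}=U_j\cap\{|\hat g_j|\le s_j/4\}.$$
Let $\hat f_n^*$ be the plug-in rule of the estimator that equals $\hat g_j$ on $U_j\setminus U_{j+1}$ and zero on $U_J$, with $\operatorname{sign}0=1$. It is computable in polynomial time and does not depend on $\alpha$, $C_0$ or $A_*$.

**Theorem 3.2.** *On every tractable family with entropy exponent $\rho\le2$,*
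$$\mathcal E(\hat f_n^*)\le C\,n^{-\gamma_1}\log^9n\ \text{ under (MA)},\qquad\mathcal E(\hat f_n^*)\le C\,n^{-\gamma_2}\log^9n\ \text{ under (MA+)},$$
*where $C$ depends only on $\alpha,\rho,A_*$ and $C_0$.*

**Proof.** Put $B_j=U_j\cap\{|\hat g_j-g|>s_j/4\}$, $b_j=\mathbb EP_X(B_j)$ and $p_j=\mathbb EP_X(U_j)$. The set $U_j$ is independent of batch $j$. Theorem 3.1 and Jensen's inequality give
$$b_j\le\varphi_j+p_j^{1-1/\bar\rho}\varphi_j^{1/\bar\rho},\qquad\varphi_j=\frac{s_j^{-2-\rho}}{\bar n},\qquad\bar n=\frac n{C\log^8n}.\tag{3.2}$$
We may assume that $1\le\bar n\le n$. By construction,
$$|g|\le s_{j+1}\quad\text{on }U_{j+1}\setminus B_j.\tag{3.3}$$

Fix $t\in[n^{-1/2},1]$, and let $k\le J$ be the first index with $s_k<t$. Suppose that $x\in B_j$ for some $j<k$. For the first such $j$ we have $|g(x)|\le s_j$, by (3.3) or because $s_0=1$. If there is no such $j$, then either $x$ leaves the undecided region before step $k$ and receives the correct label, or $x\in U_k$ and $|g(x)|\le s_k$. Hence (MA) yields
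$$\mathcal E(\hat f_n^*)\le C_0t^{1+\alpha}+\sum_{j<k}s_jb_j.\tag{3.4}$$

Under (MA), take $t=\bar n^{-1/(2+\rho+\alpha\bar\rho)}$. For $j<k$ we have $\varphi_j=t^{\alpha\bar\rho}(t/s_j)^{2+\rho}\le1$, so
$$s_jb_j\le2s_j\varphi_j^{1/\bar\rho}\le2t^{1+\alpha}.$$
Since $k\le J$, this proves the first bound.

Under (MA+), take $t=\bar n^{-1/(2+\alpha+\rho)}$, so that $\varphi_j\le s_j^\alpha$ for $j<k$. Choose $K\ge1$ with $K\ge C_0+2^\alpha(1+\sqrt K)$. We claim that $p_j\le Ks_j^\alpha$ for $j\le k$. This holds for $j=0$. If it holds for some $j<k$, then (3.2) gives $b_j\le(1+\sqrt K)s_j^\alpha$. By (3.3) and (MA+),
$$p_{j+1}\le C_0s_{j+1}^\alpha+b_j\le Ks_{j+1}^\alpha,$$
which proves the claim. Inserting it in (3.2), we get
$$s_jb_j\le Cs_j^{1+\alpha}(t/s_j)^{(2+\alpha+\rho)/\bar\rho},\qquad j<k.$$
The right side is monotone in $s_j\in[t,1]$, so it is at most $C\max(t^{1+\alpha},\bar n^{-1/\bar\rho})$. Since $\min(\gamma^*,1/\bar\rho)=\gamma_2$, the second bound follows from (3.4). ∎

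**Remark 3.1.** The proofs use the entropy bound only for restrictions of $\Sigma$ to at most $2n$ points, and the constants are polynomial in $A_*$. Extra powers of $\log n$ in this restricted entropy therefore change only the logarithmic factor. For example, a total variation ball on the line has $\rho=1$ in this sense, with decision stumps as weak learners. We obtain the exponent $(1+\alpha)/(3+\alpha)$, whereas Blanchard, Lugosi and Vayatis (2003) obtained $2(1+\alpha)/(6+3\alpha)$ for boosting.

## 4 Optimal rates in polynomial time

The first lower bound concerns classes given by an explicit list of base functions.

**Theorem 4.1.** *Assume (PC), and let $1<\rho\le2$. Every exponent $\gamma$ attainable on the dictionary family satisfies*
$$\gamma\le\frac{1+\alpha}{2+\alpha+\rho+(\rho-1)\min\{\alpha,\ \rho/(2-\rho)\}}\quad\text{under (MA)},\tag{4.1}$$
$$\gamma\le\frac{2+\alpha(2-\rho)}{4+\alpha(2-\rho)}\quad\text{under (MA+)}.\tag{4.2}$$
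*Here $\rho/(2-\rho)=\infty$ for $\rho=2$.*

**Proof.** See Section 6.2. ∎

The right side of (4.1) is always smaller than $\gamma^*$. Cross-multiplication shows that the right side of (4.2) is smaller than $\gamma^*$ exactly when $\alpha(\rho-1)>2$. This is also the condition for $1/\rho<\gamma^*$. Theorems 3.2 and 4.1 therefore give the following criterion.

**Corollary 4.2.** *Assume (PC). On the dictionary family, a polynomial-time classifier can achieve the rate $n^{-\gamma^*}$ up to logarithms if and only if $\rho\le1$ under (MA), and if and only if $\alpha(\rho-1)\le2$ under (MA+).*

Bound (4.1) equals $\gamma_1$ when $\alpha(2-\rho)\le\rho$, and bound (4.2) equals $1/\rho$ when $\rho=2$. For the remaining cases we use classes with exponentially many extreme points.

**Theorem 4.3.** *Assume (PDS), and let $1<\rho<2$.*

*(i) If $\alpha(2-\rho)\ge\rho$ and $\gamma>\gamma_1$, there is a tractable family with entropy exponent $\rho$ on which $\gamma$ is not attainable under (MA).*

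*(ii) If $\gamma>1/\rho$, there is a tractable family with entropy exponent $\rho$ on which $\gamma$ is not attainable under (MA+).*

**Proof.** See Section 6.3. ∎

We can now state the main result.

**Theorem 4.4.** *Assume (PC) and (PDS), and let $\alpha>0$ and $0<\rho\le2$. The supremum of the exponents attainable on every tractable family with entropy exponent $\rho$ is $\gamma_1$ under (MA) and $\gamma_2$ under (MA+).*

**Proof.** By Theorems 3.2, 4.1 and 4.3, it remains to find a tractable family on which no exponent above $\gamma^*$ is attainable. We use the hypercube of Audibert and Tsybakov (2005).

For dyadic $t\le1/4$ and $m=\lceil t^{-\rho}\rceil$, take all functions on $\{0,\dots,m\}$ with $|f(0)|\le1$ and $|f(x)|\le t$ for $x\ge1$. The weak learner is immediate, and the entropy is at most $m\log\lceil t/\varepsilon\rceil+\log\lceil1/\varepsilon\rceil\le C\varepsilon^{-\rho}$.

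Put $P_X(x)=t^\alpha/m$ and $g(x)=\pm t$ for $x\ge1$, and put the remaining mass at 0, with $g(0)=1/4$. Then (MA+) holds with $C_0=4^\alpha$. For $t$ of order $n^{-1/(2+\alpha+\rho)}$, changing one sign changes the law of the sample by a bounded Kullback divergence. Assouad's lemma gives a lower bound of order $t^{1+\alpha}$ for every classifier. ∎

**Remark 4.1.** The lower bounds remain valid if the classifier is told $P_X$. On the same families, the net classifier of Audibert and Tsybakov has exponent $\gamma^*$, so the loss is purely computational.

**Remark 4.2.** We do not treat $\rho>2$. For the dictionary family alone, we also leave open the exact exponent when $1<\rho<2$ and $\alpha$ is large, namely $\alpha>\rho/(2-\rho)$ under (MA) and $\alpha>2/(\rho-1)$ under (MA+).

## 5 A reduction lemma

Both lower bounds use the same random classification problem. Fix a detection problem and a rational $\delta>0$, and put $N=\lfloor M/\log^3M\rfloor$. Choose integers $m,L\ge1$ with $mL\le N$, numbers $t,w\in(0,1]$ with $1/(tw)\le M^{O(1)}$, and $c\in\{0,1/2\}$. These parameters are functions of $M$ computable in time polynomial in $M$. Define
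$$\pi=\frac{1-(1-\nu)^L}2,\qquad n=\Big\lfloor\frac{mM^{-\delta}}{wt^2}\Big\rfloor.\tag{5.1}$$

Let $S$ contain each element of $\{1,\dots,N\}$ independently with probability $\nu$. We use three kinds of random $L\times N$ matrices.

- A *plain block* has independent Bernoulli($p$) entries.
- A *graph block* has its rows marked independently with probability $\nu$. Entries in a marked row and a column of $S$ are Bernoulli($q$), and the others are Bernoulli($p$).
- An *active block* is a graph block conditioned on having a marked row.

Thus a graph block is active with probability $2\pi$ and plain otherwise.

Independently for $x=1,\dots,m$, draw a uniform sign $\sigma_x$ and a Bernoulli($\pi$) variable $z_x$, and put $v_x=\sigma_xz_x$. Attach two blocks $G_x^+$ and $G_x^-$ to $x$. The block $G_x^{\sigma_x}$ is active if $z_x=1$, and all other blocks are plain. The blocks are independent given $S$ and $v$. On $\{0,\dots,m\}$ define
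$$P_X(0)=1-w,\quad g(0)=\tfrac14,\qquad P_X(x)=\frac wm,\quad g(x)=t(v_x-c)\quad(x\ge1),\tag{5.2}$$
and draw a sample of size $n$. We call this the *ideal experiment*.

**Lemma 5.1.** *Let $t\log M\to0$ and $m\pi\to\infty$. Suppose that a string $\omega$ is computed from the blocks in polynomial time, and that with probability tending to one it indexes a class of a given tractable family that contains $g$. Suppose that one of the following holds:*

*(i) $c=0$, $2\pi w\le t^\alpha$, and $\gamma$ is attainable on this family under (MA);*

*(ii) $c=1/2$, $w\le t^\alpha$, and $\gamma$ is attainable on this family under (MA+).*

*If $n^{-\gamma}=o(wt\pi)$, then the detection problem is not hard.*

**Proof.** *The ideal experiment.* With probability tending to one, $\sum_xz_x\le2m\pi$. The relevant margin assumption then holds with $C_0=4^\alpha$. By Markov's inequality, the classifier $\hat f$ has conditional excess risk $o_P(wt\pi)$.

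If $v_x\ne0$, the Bayes label at $x$ is $v_x$, and an error there costs at least $wt/(2m)$. Hence only $o_P(m\pi)$ such points are misclassified, and
$$\sum_xv_x\hat f(x)=(1+o_P(1))\,m\pi.\tag{5.3}$$

*The test.* In the given graph, choose $m$ groups of $L$ row vertices and $r=\lceil\log^2M\rceil$ groups of $N$ column vertices, all disjoint. Perform one run for each column group, with fresh randomness, as follows.

1. Draw signs $\sigma_x$, auxiliary Bernoulli($\pi$) variables $z'_x$, and a sample from (5.2) with $v_x$ replaced by $\sigma_xz'_x$.
2. Compute the posterior probability $\pi_x$ of $\{z'_x=1\}$ given the signs and the sample. Draw independent Bernoulli variables $\chi_x$ with means $\min\{1,\pi_x/(2\pi)\}$.
3. If $\chi_x=1$, let $G_x^{\sigma_x}$ be the adjacency matrix between row group $x$ and the current column group. Fill all other positions with fresh plain blocks.
4. Compute $\omega$, run the classifier, and record $\chi_x\sigma_x\hat f(x)$ for each $x$. If the computation fails or exceeds its time bound, use $\hat f\equiv1$.

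Let $T_x$ be the average of the records for $x$ over the $r$ runs. Reject the null hypothesis if $\max_xT_x\ge1/4$. The coin tosses can be simulated with exponentially small error, so the test runs in polynomial time.

*The alternative.* Let $\Lambda_x$ be the likelihood ratio of $z'_x=1$ against $z'_x=0$. Then $\pi_x=\pi\Lambda_x/(1-\pi+\pi\Lambda_x)$, so $\Lambda_x\le2$ implies $\pi_x\le2\pi$. We have
$$\Lambda_x=\prod_{i=1}^n(1+\zeta_i),\qquad\zeta_i=\mathbf 1\{X_i=x\}\frac{t\sigma_xY_i}{1-ctY_i}.$$
Given $\sigma$ and $z'$, the $\zeta_i$ are independent and bounded by $2t$. Their means and second moments are at most $4t^2w/m$. Since $\log\Lambda_x\le\sum_i\zeta_i$, Bernstein's inequality and (5.1) give
$$\mathbb P\big(\max_x\Lambda_x>2\big)\le m\exp\Big(-\frac1{C(M^{-\delta}+t)}\Big)\to0.\tag{5.4}$$

Let $B^*$ be the set of row groups containing a marked vertex. In a given run, put $z_x=\chi_x\mathbf 1\{x\in B^*\}$. Condition on the signs and the sample, and suppose that all $\Lambda_x\le2$. Then the $z_x$ are independent Bernoulli($\pi_x$) variables, and given them the blocks are active or plain as prescribed. This is exactly the conditional law in the ideal experiment. By (5.4), each run is therefore within $o(1)$ of the ideal experiment in total variation.

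Since $|B^*|=(2+o_P(1))m\pi$, relation (5.3) shows that, in each run,
$$\frac1{|B^*|}\sum_{x\in B^*}\chi_x\sigma_x\hat f(x)\to\frac12\quad\text{in probability}.$$
This quantity, set to zero if $B^*$ is empty, is bounded by 1 and has the same law in every run. Its average over the runs thus tends to $1/2$ in $L_1$. Hence $\max_xT_x\ge1/4$ with probability tending to one.

*The null hypothesis.* Now all blocks are plain and independent of $\sigma$, $\chi$ and the sample. So $\hat f$ depends only on the sample and on independent randomness.

Condition on $X_1,\dots,X_n$. Let $y_x$ be the vector of labels observed at $x$, and let $Q_+,Q_-,Q_0$ be its laws when $v_x=1,-1,0$. The triples $(\sigma_x,y_x,\chi_x)$ are independent over $x$, and
$$\mathbb P(\sigma_x=\pm1,\ y_x=y,\ \chi_x=1)=\tfrac12\min\big\{(1-\pi)Q_0(y)+\pi Q_\pm(y),\ \tfrac12Q_\pm(y)\big\}.$$
As $\pi\le1/2$, the values for the two signs differ by at most $|Q_+(y)-Q_-(y)|/4$. Pinsker's inequality gives
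$$\big|\mathbb E\,\chi_x\sigma_x\hat f(x)\big|\le\tfrac14\,\mathbb E\|Q_+-Q_-\|_1\le C\sqrt{nwt^2/m}\to0.$$
The runs use disjoint sets of edges and are independent. By Hoeffding's inequality, $\mathbb P(\max_xT_x\ge1/4)\le me^{-r/50}\to0$. ∎

## 6 Proofs

### 6.1 Proof of Theorem 3.1

Condition on $X_1,\dots,X_m$.

*Step 1: the minimum of $F_k$.* Let $K\subset\mathbb R^{I_k}$ be the restriction of $\Sigma$. Write $w=w_k$ and $N=\lfloor\tau w/2\rfloor$. Since $w>D$, we have $N\ge\tau w/4\ge1$. The entropy bound and the usual volume bound give
$$e_l(K)\le C\sqrt w\,\min\{l^{-1/\rho},\,2^{-l/w}\}.$$
Apply Proposition 2.1, with the first bound for $l\le w^2$ and the second for $l>w^2$. As $\rho\le2$ and $N\le w$, the sum is at most
$$C\sqrt w\,N^{1/2-1/\rho}\log^2n+Cw^{3/2}2^{-w}\le C\sqrt w\,N^{1/2-1/\rho}\log^2n.$$
The projection $\Pi$ is an admissible matrix, and a Rademacher average is at most a constant times the corresponding Gaussian average. Using $\sqrt\tau\le s$, we obtain
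$$s^{-2}\min F_k\le Cw_k^{1-1/\rho}D^{1/\rho}\log^2n\le Cw_0^{1-1/\bar\rho}D^{1/\bar\rho}\log^2n.\tag{6.1}$$
The last inequality uses $w_k>D$ if $\rho\le1$, and $w_k\le w_0$ if $\rho>1$.

*Step 2: the loss at $g$.* Put $\xi_i=Y_i-g(X_i)$. These variables are independent of the matrices $A_k$. The map $u\mapsto h_k((\mathrm{Id}-A_k)u)$ is a seminorm, so symmetrization and the contraction principle give
$$\mathbb E_\xi\,h_k\big((\mathrm{Id}-A_k)\xi\big)\le2F_k(A_k).$$
For $i\in I_k\setminus I_{k+1}$, row $i$ of $A_k$ has norm at most $\sqrt\tau$. Hence $|(A_k\xi)_i|\le2s\sqrt n$, and Hoeffding's inequality gives
$$\mathbb P\big(|(A_k\xi)_i|>s/8\big)\le2e^{-s^2/(128\tau)}=2n^{-2}.$$
The second terms in (3.1) therefore contribute at most 4 to $\mathbb E\Psi(\xi)$. Summing (6.1) over the steps and adding the optimization errors, we find
$$\mathbb E\Psi(\xi)\le Cw_0^{1-1/\bar\rho}D^{1/\bar\rho}\log^3n+C\log n.\tag{6.2}$$

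*Step 3: errors on the sample.* Put $\hat\xi_i=Y_i-\hat g(X_i)$ and $\Delta=\xi-\hat\xi$, so that $\Delta_i=(\hat g-g)(X_i)$. We have $(\hat g-g)/2\in\Sigma$ and $(\mathrm{Id}-A_k)^2\preceq\mathrm{Id}-A_k$. Therefore
$$\|(\mathrm{Id}-A_k)\Delta\|^2\le\langle\Delta,(\mathrm{Id}-A_k)\Delta\rangle\le2h_k\big((\mathrm{Id}-A_k)\xi\big)+2h_k\big((\mathrm{Id}-A_k)\hat\xi\big).\tag{6.3}$$

Let $i\in I_k\setminus I_{k+1}$ satisfy $|\Delta_i|>s$. Then either $|((\mathrm{Id}-A_k)\Delta)_i|>s/2$, or one of $|(A_k\xi)_i|$ and $|(A_k\hat\xi)_i|$ exceeds $s/4$. The number of indices of the first kind is at most $4s^{-2}$ times the right side of (6.3). Each index of the second kind contributes at least $1/8$ to the second terms of $\Psi(\xi)+\Psi(\hat\xi)$. At most $D$ indices remain after the last step.

Write $\mathcal N(f,s)=\#\{i\le m:X_i\in U,\ |f-g|(X_i)>s\}$. We have shown that
$$\mathcal N(\hat g,s)\le D+8\Psi(\xi)+8\Psi(\hat\xi).\tag{6.4}$$
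Moreover, $\mathbb E\Psi(\hat\xi)\le\mathbb E\Psi(\xi)+1$ because $g\in\Sigma$.

*Step 4: errors under $P_X$.* Remove the conditioning, and define $\mathcal N'$ in the same way from an independent sample $X'_1,\dots,X'_m$. Given the unordered pairs $\{X_i,X'_i\}$, choose an $s$-net $f_1,\dots,f_Q$ of $\Sigma$ on these points, with $\log Q\le A_*s^{-\rho}$. Then
$$\mathcal N'(\hat g,3s)-2\mathcal N(\hat g,s)\le\max_{l\le Q}W_l,\qquad W_l=\mathcal N'(f_l,2s)-2\mathcal N(f_l,2s).$$
The orders within the pairs are independent and uniform. Since $(e^{1/3}+e^{-2/3})/2<1$, each $e^{W_l/3}$ has conditional expectation at most 1. Thus $\mathbb E\max_lW_l\le3A_*s^{-\rho}$, and
$$m\,\mathbb EP_X\big(U\cap\{|\hat g-g|>3s\}\big)\le2\,\mathbb E\mathcal N(\hat g,s)+3A_*s^{-\rho}.$$
Combine this with (6.2), (6.4) and $\mathbb Ew_0^{1-1/\bar\rho}\le(mP_X(U))^{1-1/\bar\rho}$. The theorem follows because $D=1024\,s^{-2-\rho}\log n$ and $\bar\rho\le2$. ∎

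### 6.2 Proof of Theorem 4.1

Here and in Section 6.3 we may assume that $\alpha$ and $\rho$ are rational. Indeed, increasing $\alpha$, with $C_0=4^\alpha$, and decreasing $\rho$ make the assumptions stronger, and the claimed bounds are continuous. We take $M$ large and write $a\approx b$ if $a/b=M^{O(\delta)+o(1)}$.

We shall also use a trivial entropy bound. For any class of $[-1,1]$-valued functions on $m\le M$ points,
$$\mathcal H(\varepsilon)\le m\log\lceil1/\varepsilon\rceil,\quad\text{which is at most }1/\varepsilon\text{ when }\varepsilon<M^{-2}.\tag{6.5}$$

*The dictionary.* Take the planted clique problem with $\kappa=1/2-\delta$ and $\delta<1/6$. Fix a rational $u\in(1/2,1]$. Let $m$ be a power of 2 of order $N^u$, and let $L$ be a power of 4 of order $N^{1-u}$, with $mL\le N$. Then $L\nu\to0$. Let $a$ be the largest power of 2 not exceeding $m^{1/2-1/\rho}/\log^3M$, and put
$$R=\sqrt L\,\lceil\log M\rceil,\qquad t=\frac a{4R}.$$

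Recode the entries of the blocks as $\pm1$, so that an edge is $+1$. For a block $G$ and $\mathbf j=(j_1,j_2,j_3)\in\{1,\dots,N\}^3$, put
$$\phi_{\mathbf j}(G)=\sum_{i=1}^LG_{ij_1}G_{ij_2}G_{ij_3},\qquad\Phi_{\mathbf j}(x)=\phi_{\mathbf j}(G_x^+)-\phi_{\mathbf j}(G_x^-).$$
Let $H$ be the Sylvester–Hadamard matrix of order $m$, whose first column is $\mathbf 1$. The dictionary consists of the functions $a\Phi_{\mathbf j}/R$ and the columns of $aH$, all extended by zero at the point 0, together with $\mathbf 1_{\{0\}}$.

*The entries are bounded.* Given $S$, the law of each block is a mixture of those of a plain block and a graph block. In both cases the $L$ terms of $\phi_{\mathbf j}$ are independent signs with means in $[0,\nu]$. By Hoeffding's inequality and a union bound, all $|\Phi_{\mathbf j}(x)|\le R$ with probability tending to one. On this event the dictionary is bounded by $a$ on $\{1,\dots,m\}$.

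*The entropy bound holds.* Consider first the restriction to $\{1,\dots,m\}$, and let $M^{-2}\le\varepsilon<a$. We use Maurey's argument. Sample from a convex combination, and apply Hoeffding's inequality at each of the $m$ points. This shows that every function of the class is within $\varepsilon$ of an average of $\lceil4a^2\varepsilon^{-2}\log(2m)\rceil$ signed dictionary elements. Together with (6.5), this gives
$$\mathcal H(\varepsilon)\le C\log^2M\,\min\{a^2\varepsilon^{-2},m\}\le C\log^2M\;m^{1-\rho/2}(a/\varepsilon)^\rho\le\varepsilon^{-\rho}.$$
For $\varepsilon\ge a$ the entropy is zero, and for $\varepsilon<M^{-2}$ we use (6.5). The point 0 adds at most $\log\lceil1/\varepsilon\rceil\le\varepsilon^{-\rho}$. So the entropy bound holds with $A_*=2$.

*The class contains $g$.* Suppose that a block $G$ has $k$ marked rows. Writing $\bar G_i=|S|^{-1}\sum_{j\in S}G_{ij}$, we have
$$|S|^{-3}\sum_{\mathbf j\in S^3}\phi_{\mathbf j}(G)=\mathbf 1\{k\ge1\}+(k-1)_++\sum_{i\text{ unmarked}}\bar G_i^{\,3}.$$
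For both plain and graph blocks, $\mathbb E(k-1)_+^2\le\mathbb Ek(k-1)\le L^2\nu^2$. Given $S$ and the marks, the terms of the last sum are independent and centered, with second moments at most $15|S|^{-3}$. Consequently the vector $e=|S|^{-3}\sum_{\mathbf j\in S^3}\Phi_{\mathbf j}-v$ in $\mathbb R^m$ satisfies
$$\mathbb E\big(\|e\|^2\mid S\big)\le CL\big(M\nu^2+M|S|^{-3}\big).$$
Since $1/3<\kappa<1/2$, this is $o(L)$ when $|S|\ge N\nu/2$. So $\|e\|\le R$ with probability tending to one.

With $e$ and $\mathbf 1$ extended by zero at the point 0, we have exactly
$$g=\tfrac14\mathbf 1_{\{0\}}+\tfrac14|S|^{-3}\sum_{\mathbf j\in S^3}\frac{a\Phi_{\mathbf j}}R-t(e+c\mathbf 1).$$
Also $\|H^{-1}e\|_1\le\sqrt m\,\|H^{-1}e\|=\|e\|$. The last term is therefore a combination of the columns of $aH$ whose coefficients have $\ell_1$ norm at most $(\|e\|+c)/(4R)\le1/2$. Hence $g\in\Sigma_\omega$.

*Choice of parameters.* We have $t\log M\to0$ and
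$$t=M^{u(1-1/\rho)-1/2+o(1)},\qquad\pi=M^{1/2-u-\delta+o(1)}.$$
In particular, $m\pi\to\infty$ and $t\pi\approx m^{-1/\rho}$. We apply Lemma 5.1 in three cases.

1. *(MA), with $\alpha(2-\rho)\le\rho$.* Take $c=0$, $w=1$ and
$$u=\frac{1+\alpha}{2+2\alpha(1-1/\rho)}\in(1/2,1].$$
Then $\pi=t^\alpha M^{-\delta+o(1)}$, so $2\pi w\le t^\alpha$. Moreover,
$$wt\pi\approx t^{1+\alpha},\qquad n\approx mt^{-2}\approx t^{-2-\rho(1+\alpha)}.$$

2. *(MA), with $\alpha(2-\rho)>\rho$.* Take $c=0$ and $u=1$. For small $\delta$ we have $t^\alpha=o(\pi)$. Let $w$ be the largest power of 2 not exceeding $t^\alpha/(2\pi)$. Then
$$wt\pi\approx t^{1+\alpha},\qquad n\approx M^{1/2}t^{-2-\alpha}\approx t^{-2-\alpha-\rho/(2-\rho)}.$$

3. *(MA+).* Take $c=1/2$ and $u=1$, and let $w$ be the largest power of 2 not exceeding $t^\alpha$. Then
$$wt\pi\approx M^{-(2+\alpha(2-\rho))/(2\rho)},\qquad n\approx M^{(4+\alpha(2-\rho))/(2\rho)}.$$

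In each case, if $\gamma$ exceeds the corresponding bound (4.1) or (4.2), then $n^{-\gamma}=o(wt\pi)$ for small enough $\delta$. By Lemma 5.1, attainability of $\gamma$ would contradict (PC). ∎

### 6.3 Proof of Theorem 4.3

We add one hidden pair of extreme points, proportional to $\pm v$, to a known convex set. The weak learner must then find $v$ whenever a hidden point is the maximizer. We show that any weights for which this happens carry enough information to recover $v$ from the blocks. The construction resembles the fuzzy vault of Juels and Sudan (2006), and the recovery uses common neighborhoods as in Bhaskara et al. (2010).

*Parameters.* Put $\theta=1-1/\rho$, and fix a rational $\tau>0$ such that $\beta=\theta+\tau\le1/2$. For a rational $\delta<\tau/5$, take
$$\kappa=\beta-3\delta,\qquad p=M^{-\delta},\qquad q=p^{\beta-2\delta}.$$
This detection problem is hard under (PDS). Note that $\kappa>2\delta$, $q\ge M^{-\delta/2}$ and $p=o(q)$. Let $L=1$ and $m=N$, and let $t$ be the largest power of 2 not exceeding $M^{-\tau}$.

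The blocks now form a binary $2m\times N$ matrix. This matrix, together with $M$, is the string $\omega$. Let $B$ be its set of marked rows. Knowing $B$ is equivalent to knowing $v$.

Put $D=M^\delta$. With probability tending to one, the following properties hold.

**(a)** We have $|S|\ge N\nu/2$. Every row in $B$ has at least $0.9q|S|$ ones in the columns of $S$, and every other row has at most $2p|S|$.

**(b)** For all sets $V$ of rows and $T$ of columns with $|V|,|T|\ge D$, the proportion of ones in $V\times T$ differs by at most $q/50$ from
$$q\cdot\frac{|V\cap B|}{|V|}\cdot\frac{|T\cap S|}{|T|}.$$

Property (a) follows from Chernoff's inequality, since $pN\nu\ge M^\delta$. For (b), condition on $B$ and $S$. By Bernstein's inequality and $p=o(q)$, a given pair $(V,T)$ fails with probability at most $2\exp(-q|V||T|/C)$. There are at most $M^{|V|+|T|}$ pairs of given sizes, and $qD/\log M\to\infty$, so a union bound applies.

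*The class.* For $k=1,\dots,m$, let $a_k$ be the largest power of 2 not exceeding $k^{-1/\rho}/\log^2M$. Let $K_0\subset\mathbb R^m$ be the convex hull of all vectors $a_ky$, where $1\le k\le m$ and $y\in\{-1,0,1\}^m$ has $k$ nonzero entries. Extending vectors by zero at the point 0, set
$$\Sigma_\omega=\operatorname{conv}\big(K_0\cup\{\pm2tv,\ \pm\mathbf 1,\ \pm\mathbf 1_{\{0\}}\}\big).\tag{6.6}$$
This class contains $g=\frac12(2tv)-ct\mathbf 1+\frac14\mathbf 1_{\{0\}}$.

Let $\Omega$ consist of the strings, with $M$ large enough, for which some pair $(v,S)$ satisfies (a) and (b). The weak learner below uses only $\omega$ and is correct for every such pair. Hence the support function of (6.6), and so the class itself, depends only on $\omega$.

*The entropy bound.* For $f\in K_0$, any $j$ of the numbers $|f(x)|$ sum to at most $j^\theta/\log^2M$. So at most $(\varepsilon\log^2M)^{-\rho}$ of them are at least $\varepsilon$. Round all coordinates toward zero to multiples of $\varepsilon$. For $M^{-2}\le\varepsilon<1$ this gives
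$$\mathcal H(\varepsilon,K_0)\le(\varepsilon\log^2M)^{-\rho}\log(1+2m/\varepsilon)\le\varepsilon^{-\rho}.$$
For smaller $\varepsilon$ we use (6.5). The class $\Sigma_\omega$ lies in the sum of $K_0$ and three segments. Covering each summand with accuracy $\varepsilon/4$ gives the entropy bound with $A_*=28$.

*A decoder.* Call a set $V$ of rows *accepted* if $|V|\ge D$ and at least $D$ columns have a proportion at least $0.9q$ of ones on $V$. This can be checked from $\omega$.

Every accepted set allows us to compute $B$. Indeed, (b) applied to $V$ and these columns gives $|V\cap B|\ge0.88|V|$. Let $\hat S$ be the set of columns having a proportion at least $q/2$ of ones on $V$. By (b), both $S\setminus\hat S$ and $\hat S\setminus S$ have fewer than $D$ elements. Since $D=o(q|S|)$, property (a) shows that $B$ is exactly the set of rows with at least $q|\hat S|/2$ ones in $\hat S$.

Conversely, suppose that $|V|\ge D$ and $|V\cap B|\ge0.95|V|$. By (b), fewer than $D$ columns of $S$ have a proportion below $0.9q$ on $V$. As $|S|\ge2D$, the set $V$ is accepted.

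*The weak learner.* Add up the weights at each point, and let $u\in\mathbb R^m$ be the resulting weights on $\{1,\dots,m\}$. Let $u_1^*\ge\dots\ge u_m^*$ be their ordered absolute values. The maximum over $K_0$ is
$$h_0(u)=\max_k\,a_k(u_1^*+\dots+u_k^*),$$
and a maximizer is found by sorting.

Let $U_k$ be the set of $2k$ rows attached to the $k$ points with the largest $|u_x|$. For every $k$ and every tuple of at most $1+1/\delta$ columns, form the set of rows of $U_k$ having a one in each of these columns. If one of these sets is accepted, compute $v$. Return the best of the following candidates: the maximizer over $K_0$, the functions $\pm\mathbf 1$ and $\pm\mathbf 1_{\{0\}}$, and $\pm2tv$ if $v$ was computed. For fixed $\delta$ this takes polynomial time.

To prove correctness, we must show that some set is accepted whenever
$$2t\,|\langle u,v\rangle|>h_0(u).\tag{6.7}$$
Put $\Gamma=1/(t\log^4M)$. Suppose that $|U_k\cap B|\le\Gamma k^\theta$ for all $k$. Summation by parts and the inequality $k^\theta-(k-1)^\theta\le k^{\theta-1}$ give
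$$|\langle u,v\rangle|\le\Gamma\sum_{k=1}^mu_k^*k^{\theta-1}\le2\Gamma\,(1+\log m)\,(\log^2M)\,h_0(u),$$
where we used $u_k^*k^\theta\le2(\log^2M)\,h_0(u)$. For large $M$ this contradicts (6.7). Thus (6.7) implies that $|U_k\cap B|>\Gamma k^\theta$ for some $k$.

For this $k$, let $r=\lceil\log k/\log(1/p)\rceil$. Then $r\le1+1/\delta$ and $p/k\le p^r\le1/k$. Since $k\le M$ and $\tau>2\delta$,
$$|U_k\cap B|\,q^r\ge\Gamma k^\theta(p/k)^{\beta-2\delta}\ge\Gamma k^{2\delta-\tau}M^{-\delta/2}\ge\frac{M^{3\delta/2}}{\log^4M}.$$
Draw $r$ columns independently and uniformly from $S$, and let $V$ be the set of rows of $U_k$ having a one in all of them. By (a),
$$\mathbb E\big(|V\cap B|-19\,|V\setminus B|\big)\ge|U_k\cap B|\,(0.9q)^r-38k(2p)^r\ge D$$
for large $M$. Some tuple therefore gives $|V|\ge D$ and $|V\cap B|\ge0.95|V|$, and this set is accepted. The argument applies to every $u$, so the family is tractable.

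*Choice of $\tau$.* We have $t\log M\to0$, $m\pi\to\infty$ and $t\pi\approx M^{-1/\rho}$.

For (i), take $c=0$, $w=1$ and $\tau=1/(\rho(1+\alpha))$. The requirement $\beta\le1/2$ is exactly $\alpha(2-\rho)\ge\rho$. We have $2\pi=M^{-\alpha\tau-3\delta}\le t^\alpha$ and $n\approx M^{1+2\tau}$. Hence $wt\pi\approx n^{-\gamma_1}$.

For (ii), take $c=1/2$, and let $w$ be the largest power of 2 not exceeding $t^\alpha$. Then
$$wt\pi\approx M^{-1/\rho-\alpha\tau},\qquad n\approx M^{1+(2+\alpha)\tau}.$$
Choose $\tau$ so small that $\beta\le1/2$ and $1/\rho+\alpha\tau<\gamma$.

In both cases $n^{-\gamma}=o(wt\pi)$ for small enough $\delta$. By Lemma 5.1, attainability of $\gamma$ would contradict (PDS). ∎
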